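# Can One Tell Whether AI Will Trade? An Undecidability Threshold for Three Agents Who May Under-utilize Their Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Deng model AI agents as players who commit to periodic action sequences, and they interpret a failure to reach equilibrium as trade. When each agent may use any period up to her rationality level, they show that Matching Pennies always leads to trade. They ask what happens in general games and with more players. We determine how far an answer can go for three agents whose levels grow as $n^{\alpha_1},n^{\alpha_2},n^{\alpha_3}$, with rational exponents $0<\alpha_1\le\alpha_2\le\alpha_3$. If $\alpha_3\ge\alpha_1+\alpha_2$, a finite system of polynomial inequalities decides whether they trade. If $\alpha_3<\alpha_1+\alpha_2$, and in particular if the agents are identical, the question is undecidable, even along one line of games with fixed action sets. In this regime, the no-trade parameter sets of rational affine families of games are exactly the effectively closed sets. The limiting incentive to deviate can nevertheless be computed to any precision. For two agents with such levels we give a simple criterion, so three agents are needed for undecidability.

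## 1 Introduction

A no-trade theorem lets an observer infer, from the description of a market, that its participants will stand still. Classically, the inference rests on common priors [1, 14]. Li and Deng [12] proposed a computational counterpart. Their agents commit to periodic sequences of actions, an agent's power is the length of her period, and trade is the failure to approach a Nash equilibrium as power grows.

They also let agents *under-utilize* their power by choosing shorter periods. For this model they prove one theorem: in Matching Pennies, some player can always gain at least $1/3$ by deviating [12, Theorem 4.4]. They leave open both general games and more than two players. One would hope for a criterion that takes a payoff table and says whether the agents will trade.

For three agents whose levels are rational powers of $n$, we show that the existence of such a criterion depends on a triangle inequality.

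1. If the strongest agent's level is **at least the product** of the other two levels, there is an explicit, decidable criterion.
2. If it is **negligible compared with that product**, there is no algorithmic criterion. The payoff parameters at which no trade occurs can form any effectively closed set, and only such a set.

Undecidability also holds for all almost identical agents in the sense of [12], whether perfectly identical or slightly different. Its source is that choosing a period amounts to choosing what to know about the current round. When no agent can follow both rivals at once, three periods can support an unbounded computation.

Bounded automata in repeated games go back to [15, 16], and correlation concealed from a bounded third player is studied in [2]. For a *given* memory bound, equilibrium existence is decidable even in partial-information stochastic games [3]. Without such a bound, the existence of finite-memory equilibria with prescribed payoffs is undecidable in multiplayer stochastic games [17]. Our games have no states, chance moves or observations, and we prescribe no payoffs. Universality theorems for ordinary Nash equilibria [6] stay within the semialgebraic sets.

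Several of our tools are borrowed. Encoding machines by tiles, and generating a grid from successor relations, are classical ideas [4, 9, 18]. Tilings have given undecidability results for probability distributions [11, 19]. Parts of geometrically decreasing mass, and digits stored in a density, appear in finitely forcible graphons [5]. Rounding equilibria by sampling is in the spirit of [13]. Our contribution is to enforce such a structure through the incentives of three players who choose their own information, and to locate the levels at which this is possible.

## 2 Unfolding Games with Flexible Rationality

We use the definitions of [12, Section 4], with any finite set $\mathcal I$ of players. A finite game $\mathcal G$ has action sets $S_i$ and payoffs $u_i$. Put $m=\max_i|S_i|$ and $\|u\|=\max_{i,a}|u_i(a)|$.

**Definition 2.1 (Flexible unfolding).** A player with **rationality level** $\tau_i$ chooses an eventually periodic sequence $s_i$ of actions, with any period $p_i\le\tau_i$. She receives the long-run average of $u_i(s(t))$ over rounds $t$. A profile is an **$\epsilon$-NE** if no player gains more than $\epsilon$ by switching to another such sequence.

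Every strategy eventually agrees with a purely periodic one, so we consider only those. We treat $t$ as uniformly distributed modulo a common multiple of all periods in play. Long-run averages are then expectations.

**Definition 2.2 (Gap and trade).** The **gap** at levels $\tau=(\tau_i)$, written $\operatorname{gap}(\mathcal G;\tau)$, is the least $\epsilon$ for which an $\epsilon$-NE exists. Agents with levels $\tau_i(n)\to\infty$ **reach a Nash equilibrium** if $\operatorname{gap}(\mathcal G;\tau(n))\to0$. Otherwise they **trade**.

For fixed levels and rational payoffs, the gap can be computed by exhaustive search.

## 3 Three Agents and the Predictability of Trade

### 3.1 Balanced Rationality

**Definition 3.1 (Balanced and power-law levels).** Three sequences of levels are **balanced** if

$$\frac{\tau_i(n)}{\tau_j(n)\tau_k(n)}\to0\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$

Levels are **power-law** if $\tau_i(n)=\lfloor n^{\alpha_i}\rfloor$ for fixed positive rationals $\alpha_i$.

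A counter of period $\tau$ occupies about $\log_2\tau$ bits, so balance is a triangle inequality for memory, with a growing margin. Levels that tend to infinity and have ratios tending to $1$ are balanced. These are the almost identical levels of [12].

### 3.2 No-Trade Sets

**Definition 3.2 (No-trade set).** An **affine family** $(\mathcal G_\theta)_{\theta\in[0,1]^d}$ consists of games with common action sets whose payoff entries are affine functions of $\theta$ with rational coefficients. For given sequences of levels, its **no-trade set** is the set of $\theta$ for which the agents reach a Nash equilibrium in $\mathcal G_\theta$.

**Definition 3.3 (Effectively closed set).** A set $K\subseteq[0,1]^d$ is **effectively closed** if some algorithm lists open boxes with rational corners such that $K$ consists of the points of $[0,1]^d$ lying in none of them.

### 3.3 Main Result: Balance as a Source of Undecidability

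**Theorem 3.4.** *Consider three agents with power-law levels and exponents $\alpha_1\le\alpha_2\le\alpha_3$. These three conditions are equivalent:*

1. *$\alpha_3<\alpha_1+\alpha_2$.*
2. *For every $d$, the no-trade sets of affine families are exactly the effectively closed subsets of $[0,1]^d$.*
3. *No algorithm decides, from a game with rational payoffs, whether the agents trade.*

The main construction does not require power laws. One family of games works for all balanced levels.

**Theorem 3.5 (Universality).** *For every effectively closed $K\subseteq[0,1]^d$ there is an affine family of three-player games $\mathcal G_\theta$, with integer coefficients, such that:*

1. *If $\theta\in K$, agents with any balanced levels reach a Nash equilibrium in $\mathcal G_\theta$.*
2. *If $\theta\notin K$, there is $\epsilon_\theta>0$ such that $\operatorname{gap}(\mathcal G_\theta;\tau)\ge\epsilon_\theta$ for every triple $\tau$ of levels.*

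**Corollary 3.6.** *For any balanced levels, there is a one-parameter affine family in which the agents trade at $\theta=2^{-e}$ if and only if the $e$-th Turing machine halts. There is another in which they trade at every rational $\theta$, although the no-trade set has measure at least $0.99$.*

*Proof.* For the first family, define $K$ by listing the interval $(2^{-e-1},2^{-e+1})$ when machine $e$ halts. For the second, list intervals of total length at most $0.01$ that cover the rationals. Apply Theorem 3.5. ∎

Adding players with a single action extends these examples to any larger number of agents.

### 3.4 The Gap Can Still Be Approximated

**Theorem 3.7.** *Fix any number of agents with power-law levels. There are constants $\Gamma,\nu>0$ such that, for every game $\mathcal G$, the number $\gamma(\mathcal G)=\inf_{n\ge2}\operatorname{gap}(\mathcal G;\tau(n))$ satisfies*

$$\gamma(\mathcal G)\le\operatorname{gap}(\mathcal G;\tau(n))\le\gamma(\mathcal G)+\Gamma m\|u\|n^{-\nu}\qquad(n\ge2).$$

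*Consequently, $\gamma$ is computable to any precision for games with rational payoffs, and every no-trade set is effectively closed.*

For balanced power-law levels, trade is therefore exactly as hard to detect as halting. Moreover, the bound $1/3$ has no effective analogue for general three-player games. If one could compute a rational $\delta(\mathcal G)>0$ such that $\gamma(\mathcal G)$ is either zero or at least $\delta(\mathcal G)$, approximating $\gamma$ would decide trade.

Theorems 3.5 and 3.7 are proved in Appendix B.

*Proof of Theorem 3.4.* Under condition 1 the levels are balanced, so Theorems 3.5 and 3.7 give condition 2. Condition 2 implies condition 3, using the first set in the proof of Corollary 3.6. If condition 1 fails, then $\tau_3\ge\tau_1\tau_2$, and either $\tau_1=\tau_2$ or $\tau_2/\tau_1\to\infty$. Theorem 4.1 below then gives an algorithm. ∎

### 3.5 Proof Idea and Example

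#### Case 1: A Third Penny Restores Equilibrium

Let each player choose $a_i\in\{\pm1\}$, with $u_1=a_1a_2a_3=-u_2$ and $u_3=0$. This game has no pure equilibrium. Give every player level $\tau\ge64$, and choose distinct primes $p_1,p_2,p_3\in(\tau/8,\tau]$. Let player $i$ use a sequence of period $p_i$ and mean $1/p_i$.

The product of any two of these primes exceeds $\tau$. Whatever period player 1 or 2 selects, it is therefore coprime to the period of at least one rival. That rival's penny is independent of the other two pennies. Every attainable payoff lies in $[-8/\tau,8/\tau]$, so the gap is at most $16/\tau$.

#### Case 2: Three Periods Draw a Grid

Now take periods $q_2q_3$, $q_1q_3$ and $q_1q_2$, for distinct primes $q_i$. The residues of $t$ modulo these primes are three independent signals, and player $i$ knows all but the $i$-th. Balance lets us choose the primes so that nobody can afford all three.

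**The grid.** The signals name a column $x$, a row $y$ and a grid line $z$. Player 3 announces a tile at $(x,y)$. The other two announce colors along line $z$, and disagreements are fined.

**The bets.** Instead of announcing, a player may bet that certain frequencies are wrong. Fairness of these bets forces every row and column to have a successor, so the tiles describe a computation that never stops. Further bets make the binary expansion of $\theta$ its input. Each bet is multiplied by a sign that its owner can predict only from her assigned signals. She therefore gains nothing by switching to a rival's period.

**The pennies.** Whenever someone bets, the other two play Matching Pennies. This makes betting incompatible with equilibrium without discouraging the bettor. Approximate equilibria can thus exist only if all bets are nearly fair.

## 4 A Dominant Agent Leading to Predictable Trade

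When $\tau_3\ge\tau_1\tau_2$, player 3 can best respond in every round. Equilibrium then has a finite-dimensional description.

Call a distribution $\pi$ on $S_1\times S_2\times S_3$ a **plan** if $a_1$ and $a_2$ are independent under $\pi$. For $i,j\in\{1,2\}$, set

$$\rho_{ij}(\pi)=\mathbb E_\pi\max_{a'\in S_i}\mathbb E_\pi[u_i(a',a_{-i})\mid a_j]-\mathbb E_\pi u_i(a),$$

$$\rho_3(\pi)=\mathbb E_\pi\max_{a'\in S_3}u_3(a_1,a_2,a')-\mathbb E_\pi u_3(a).$$

**Theorem 4.1.** *Suppose that all three levels tend to infinity, that $\tau_3(n)\ge\tau_1(n)\tau_2(n)$ for all $n$, and that one of the following holds:*

- *(a) $\tau_2(n)/\tau_1(n)\to\infty$. In this case put $\rho=(\rho_{11},\rho_{21},\rho_{22},\rho_3)$.*
- *(b) $\tau_1(n)=\tau_2(n)$ for all $n$. In this case put $\rho=(\rho_{11},\rho_{12},\rho_{21},\rho_{22},\rho_3)$.*

*The agents reach a Nash equilibrium if and only if there are plans $\pi_1,\dots,\pi_6$ and a probability vector $\lambda$ such that*

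$$\sum_{y=1}^6\lambda_y\,\rho(\pi_y)\le0\quad\text{in every coordinate}.\tag{4.1}$$

*In particular, trade is decidable for rational games, and no-trade sets are semialgebraic.*

*Proof.* **Necessity.** Take an $\epsilon$-NE $s$ at a large stage, with periods $p_i$. Let $g=\gcd(p_1,p_2)$, and let $\pi_y$ be the law of $s(t)$ given $t\equiv y\pmod g$. By the Chinese remainder theorem, $\pi_y$ is a plan.

If $i,j\in\{1,2\}$ and $\tau_j\le\tau_i$, player $i$ can play any function of $(t\bmod g,\ s_j(t))$, using period $p_j$. The best such deviation gains the average of $\rho_{ij}(\pi_y)$ over $y$. Using period $p_1p_2$, player 3 can gain the average of $\rho_3(\pi_y)$.

Hence the convex hull of $\{\rho(\pi):\pi\text{ a plan}\}$ contains a vector with all coordinates at most $\epsilon$. This hull is compact and has dimension at most five. Letting $\epsilon\to0$ and applying Carathéodory's theorem gives (4.1).

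**Sufficiency.** We use Lemma B.2, which turns independent signals into periodic strategies. Let $X_0$ have law $\lambda$. Let $X_j=(V_j,V_j')$ for $j=1,2$, where all four entries are independent and uniform on $[0,1]$, and independent of $X_0$.

Generate $a_j$ from $(X_0,V_j)$ according to the $j$-th marginal of $\pi_{X_0}$. Generate $a_3$ according to $\pi_{X_0}(\cdot\mid a_1,a_2)$, using the random number $V_1'+V_2'\bmod1$. Given $(X_0,X_j)$, the profile has law $\pi_{X_0}(\cdot\mid a_j)$. With these two signals, player $i\in\{1,2\}$ gains at most $\sum_y\lambda_y\rho_{ij}(\pi_y)$. With all three, player 3 gains at most $\sum_y\lambda_y\rho_3(\pi_y)$.

Let the prime $q_0$ tend to infinity so slowly that $8q_0^2\le\tau_1$ and, in case (a), $2q_0\le\tau_2/\tau_1$. Choose primes

$$q_1\in\Big(\frac{\tau_1}{4q_0},\frac{\tau_1}{2q_0}\Big],\qquad q_2\in\Big(\frac{\tau_2}{2q_0},\frac{\tau_2}{q_0}\Big].$$

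Then $q_0<q_1<q_2$, and the three players can afford the periods $q_0q_1$, $q_0q_2$ and $q_0q_1q_2$, respectively. Since $q_1q_2>\tau_2$, neither player 1 nor player 2 can afford both $X_1$ and $X_2$. In case (a), $q_2>\tau_1$, so player 1 cannot afford $X_2$ at all. By (4.1), no affordable set of signals permits a positive gain. Lemma B.2 gives a gap of $O(q_0^{-1/2})$.

Finally, the existence of a solution to (4.1) is a first-order statement about real polynomial inequalities. The last assertion follows from the Tarski–Seidenberg theorem. ∎

**Corollary 4.2 (Two agents).** *Let two agents have levels tending to infinity. If $\tau_1=\tau_2$, they reach a Nash equilibrium if and only if $\mathcal G$ has a pure equilibrium. If $\tau_2/\tau_1\to\infty$, they do so if and only if $\mathcal G$ has an equilibrium in which player 1 uses a pure action.*

*Proof.* Add a third player with one action and level $\tau_1\tau_2$. All coordinates of $\rho$ are now nonnegative, so (4.1) says that a single plan has $\rho=0$.

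The equation $\rho_{21}=0$ says that $a_2$ is almost surely a best response to $a_1$. The equation $\rho_{11}=0$ says that every $a_1$ in the support is a best response to the law of $a_2$. Any such $a_1$ forms an equilibrium with that law. If also $\rho_{12}=0$, every profile in the support is a pure equilibrium. Conversely, an equilibrium of the stated kind is a plan with $\rho=0$. ∎

*Remark 4.3.* The constant $1/3$ of [12] is asymptotically exact whenever the two levels differ. Let $N$ be the larger level. The stronger player repeats a block of length $N$ consisting of $\lceil2N/3\rceil$ heads followed by tails. The weaker plays the constant action that loses to heads. The stronger player can gain at most $1/3$. A period $p<N$ reveals only a residue class of $D=N/\gcd(p,N)\ge2$ positions in the block, and at least $\lfloor2D/3\rfloor\ge D/2$ of them are heads. The weaker player's best deviation is therefore constant, and it gains less than $1/3+2/N$.

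## 5 Discussion

The results have three implications for this model of AI markets.

1. **Under-utilization does not always produce trade.** A third agent can restore equilibrium in a game with no pure equilibrium, because following one rival uses up the capacity needed to follow the other.
2. **The distribution of power decides what an observer can predict.** Among three agents with power-law levels, trade is decidable exactly when one agent can follow the other two together.
3. **Simulation gives one-sided evidence.** For balanced power-law levels, a sufficiently large finite computation certifies trade whenever it occurs. No algorithm certifies every instance of its absence.

Two questions remain open.

1. **Borderline levels.** Our classification is complete for power laws, but not for arbitrary sequences. It does not cover three agents with $\tau_3=\lfloor\tau_1\tau_2/2\rfloor$, or general two-player games at levels $n$ and $n+1$.
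2. **Small games.** The games in Theorem 3.5 have many actions and many payoff ties. How few actions suffice for undecidability?

## Appendix A. Effectively Closed Sets and Tilings

We need the classical simulation of a machine by tiles [4, 18], in a version with an infinite input. A **tile** is a quadruple of colors (west, east, south, north). A **tiling** places a tile $w(c,r)$ in each column $c\ge0$ and row $r\ge0$, so that adjacent sides have equal colors.

**Lemma A.1.** *For every effectively closed $K\subseteq[0,1]^d$ there are a finite tile set $W$, a subset $W_0$ and a map $\beta:W\to\{0,1\}^d$ with the following property. For any $b_0,b_1,\ldots\in\{0,1\}^d$, the point $\sum_c2^{-c-1}b_c$ lies in $K$ if and only if there is a tiling with $w(0,0)\in W_0$ and $\beta(w(c,r))=b_c$ for all $c,r$.*

*Proof.* Consider a deterministic machine with a one-way infinite tape. Cell $c$ initially holds $b_c$, and cell $0$ also carries an end marker. The machine works on a separate track, so digits and markers never change. It moves at every step and never leaves the tape.

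In phase $N$, it runs the enumeration of boxes for $N$ steps. It halts if one listed box contains the cube $\sum_{c<N}2^{-c-1}b_c+[0,2^{-N}]^d$. Since the boxes are open, it halts exactly when the input point lies outside $K$.

Let $e,e'$ range over states, with $e_0$ initial, and let $g,g'$ range over tape symbols. Write $b$ for an initial symbol and $\dot b$ for its marked version. Use the following tiles.

| Tile | West | East | South | North |
|---|---|---|---|---|
| corner | $\circ$ | $\star$ | $\bot$ | $(e_0,\dot b)$ |
| floor | $\star$ | $\star$ | $\bot$ | $b$ |
| idle | $\circ$ | $\circ$ | $g$ | $g$ |
| transition $(e,g)\mapsto(e',g',\text{right})$ | $\circ$ | $(e',\to)$ | $(e,g)$ | $g'$ |
| transition $(e,g)\mapsto(e',g',\text{left})$ | $(e',\leftarrow)$ | $\circ$ | $(e,g)$ | $g'$ |
| arrival from the left, $g$ unmarked | $(e,\to)$ | $\circ$ | $g$ | $(e,g)$ |
| arrival from the right | $\circ$ | $(e,\leftarrow)$ | $g$ | $(e,g)$ |

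Let $W_0$ consist of the corner tiles, and let $\beta$ read the digit vector in the north color.

The corner and the digits force row $0$ to display the initial configuration on its north side. If a row displays a configuration, the next row must place the corresponding transition tile above the head. This forces one arrival tile beside it. All other tiles are idle, because every arrival needs an adjacent transition. Thus the next row exists exactly when the machine takes another step, and it then displays the next configuration. ∎

## Appendix B. The Triangle Technique

We write $[E]$ for the indicator of $E$. For a set $A$ of indices, $X_A$ denotes the tuple $(X_j)_{j\in A}$, while $q_A$ and $n_A$ denote products of integers. We use Bertrand's postulate [8]: for real $x\ge2$ there is a prime in $(x/2,x]$.

### B.1 From Periods to Signals and Back

**Lemma B.1.** *Given periods $(p_i)_{i\in\mathcal I}$, there are independent functions $X_C$ of $t$, indexed by nonempty $C\subseteq\mathcal I$, with $X_C$ uniform on $n_C$ values, such that:*

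1. *For every family $\mathcal U$ closed under taking supersets, $X_{\mathcal U}$ and $t\bmod n_{\mathcal U}$ determine each other.*
2. *For $\mathcal U_i=\{C:i\in C\}$, we have $n_{\mathcal U_i}=p_i$.*

*Proof.* For each prime power $q^e$ with $e\ge1$ that divides some $p_i$, take the $e$-th lowest base-$q$ digit of $t$. These digits are independent and uniform by the Chinese remainder theorem. Put this digit into $X_C$, where $C=\{i:q^e\mid p_i\}$. As $e$ grows, $C$ shrinks. Hence $X_{\mathcal U}$ contains an initial segment of the digits for each prime. For $\mathcal U_i$, the length of this segment is the exponent of $q$ in $p_i$. ∎

In the other direction, let $(X_j)_{j\in J}$ be finitely many independent signals. Let each action $a_i$ be a measurable function of $X_{A_i}$, for some $A_i\subseteq J$. The gain available from the signals in $A$ is

$$\Delta_i(A)=\mathbb E\max_{a'\in S_i}\mathbb E[u_i(a',a_{-i})\mid X_A]-\mathbb E u_i(a).$$

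It is nondecreasing in $A$.

**Lemma B.2.** *Let $(q_j)_{j\in J}$ be distinct primes, each at least $q$, with $q_{A_i}\le\tau_i$ for all $i$. Suppose that $\Delta_i(A)\le\epsilon$ whenever $q_A\le\tau_i$. Then*

$$\operatorname{gap}(\mathcal G;\tau)\le\epsilon+|\mathcal I|\,2^{|J|}(m+2)\|u\|\sqrt{|J|/q}.$$

*Proof.* Draw independent copies $\xi_{j,r}$ of $X_j$, one for each residue $r$ modulo $q_j$. Put $\xi(t)=(\xi_{j,\,t\bmod q_j})_{j\in J}$ and $s_i(t)=a_i(\xi(t))$. This strategy has period $q_{A_i}$.

Let $f$ be a function of the signals with $|f|\le\|u\|$, and let $f_A$ be its integral over the signals outside $A$. Define

$$\operatorname{err}(f,A)=\mathbb E_t\Big|\mathbb E_t[f(\xi(t))\mid t\bmod q_A]-f_A(\xi(t))\Big|.$$

Fix the residues in $A$ and the samples they select. The inner expectation is an average of terms with mean $f_A$ and variance at most $\|u\|^2$. Two terms are independent unless they share a residue outside $A$, which happens for at most a fraction $|J|/q$ of pairs. Hence

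$$\mathbb E_\xi\operatorname{err}(f,A)\le\|u\|\sqrt{|J|/q}.$$

For each $i$ and $A$, put $f^{a'}=u_i(a',a_{-i})$ and consider the errors

$$\operatorname{err}(f^{a'},A)\ \ (a'\in S_i),\qquad \operatorname{err}\big(\max_{a'}f^{a'}_A,\emptyset\big),\qquad\operatorname{err}(u_i(a),\emptyset).$$

Player $i$'s best gain with period $q_A$ exceeds $\Delta_i(A)$ by at most the sum of these errors, of which there are at most $m+2$. Fix a draw for which their total over all $i$ and $A$ is at most its expectation.

Finally, consider any period $p\le\tau_i$, and let $A=\{j:q_j\mid p\}$. Then $q_A\le\tau_i$, and $t\bmod p$ is independent of the residues outside $A$. So period $p$ achieves no more than period $q_A$. ∎

### B.2 The Games

Fix $K$, and take $W,W_0,\beta$ from Lemma A.1.

**Labels.** The three players have labels of the forms

$$\ell_1=(P_1,F_1,o_1,\kappa_1,\mu),\qquad \ell_2=(P_2,F_2,o_2,\kappa_2,b),\qquad \ell_3=(w,\mu^-,\mu^+).$$

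Here $P_i,F_i,o_i$ are bits, $\kappa_i$ is a color, $w\in W$, and $b,\mu,\mu^-,\mu^+\in\{0,1\}^d$.

In the intended play, $P_1$ and $F_1$ say that the grid line immediately precedes or follows the row. The bits $P_2$ and $F_2$ say the same for the column, and $o_i$ marks the first line. A triple of labels is **legal** if all of the following hold.

- **(L1)** $o_1=o_2$.
- **(L2)** If $P_2=1$, then $\operatorname{west}(w)=\kappa_1$ and $\mu^-=\mu$.
- **(L3)** If $F_2=1$, then $\operatorname{east}(w)=\kappa_1$, $\mu^+=\mu$ and $\beta(w)=b$.
- **(L4)** If $P_1=1$, then $\operatorname{south}(w)=\kappa_2$. If $F_1=1$, then $\operatorname{north}(w)=\kappa_2$.
- **(L5)** If $o_1=P_1=P_2=1$, then $w\in W_0$.

**Bets.** Player $i$ has a list $\Phi_i$ of bets. It contains the zero function, her functions in the table below, and their negatives. A vector expression stands for its $d$ coordinates.

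| Player | Bets |
|---|---|
| 1 | **(T1)** $o_2+F_2-2P_2$ |
| 2 | **(T2)** $o_1+F_1-2P_1$; **(T3)** $o_1(\mu-\theta)$; **(T4)** $2\mu^--\mu^+-\beta(w)$ |
| 3 | **(T5)** $2o_1-1$; **(T6)** $P_2-2F_2$; **(T7)** $P_1-2F_1$ |

Every bet takes values in $[-2,2]$, and no bet depends on its owner's label. The lists are indexed independently of $\theta$.

**Actions.** Throughout, $\{i,j,k\}=\{1,2,3\}$. Player $i$ either announces a label or places one bet from $\Phi_i$. In both cases she also shows two coins $\sigma_{ij},\sigma_{ik}\in\{\pm1\}$. Let $B_i$ indicate that she bets.

A round is **clean** if everyone announces, the labels are legal, and $\sigma_{ij}=\sigma_{ji}$ for every pair. It is **faulty** if everyone announces but it is not clean.

**Payoffs.** Set $u_i=g_i+9h_i$, where

$$g_i=\begin{cases}-1&\text{if the round is faulty},\\ \sigma_{ji}\sigma_{ki}\,\phi(\ell_j,\ell_k)&\text{if $i$ bets $\phi$ and both others announce},\\ 0&\text{otherwise,}\end{cases}$$

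and, with indices modulo $3$,

$$h_i=B_{i-1}\,\sigma_{i,i+1}\sigma_{i+1,i}-B_{i+1}\,\sigma_{i,i-1}\sigma_{i-1,i}.$$

Note that $h_1+h_2+h_3=0$. The parameter enters only through (T3), so these games $\mathcal G_\theta$ form an affine family with integer coefficients.

### B.3 Equilibrium When $\theta\in K$

*Proof of Theorem 3.5(1).* Write $\theta=\sum_c2^{-c-1}b_c$, and take a tiling $w$ from Lemma A.1. Put $\theta_c=\sum_{e\ge0}2^{-e-1}b_{c+e}$, so that

$$\theta_0=\theta,\qquad 2\theta_c=b_c+\theta_{c+1}.$$

Take the following independent random variables:

- integers $x,y,z\ge0$, each equal to $c$ with probability $2^{-c-1}$;
- a uniform $V\in[0,1]$;
- fair signs $\chi_1,\chi_2,\chi_3$.

Let $\mu_c\in\{0,1\}^d$ indicate the coordinates of $\theta_c$ that exceed $V$. Then $\mathbb E\mu_c=\theta_c$. The signals are

$$X_1=(x,\chi_1),\qquad X_2=(y,V,\chi_2),\qquad X_3=(z,\chi_3).$$

Player $i$ uses $X_j$ and $X_k$. She shows the coins $\sigma_{ij}=\chi_k$ and $\sigma_{ik}=\chi_j$, and the announcements are

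$$\begin{aligned}
\ell_1&=\big([z=y],\ [z=y+1],\ [z=0],\ \operatorname{west}w(z,y),\ \mu_z\big),\\
\ell_2&=\big([z=x],\ [z=x+1],\ [z=0],\ \operatorname{south}w(x,z),\ b_x\big),\\
\ell_3&=\big(w(x,y),\ \mu_x,\ \mu_{x+1}\big).
\end{aligned}$$

The properties of the tiling give (L1)–(L5). Thus every round is clean and all payoffs are zero.

Each bet has conditional mean zero given its owner's two signals:

- For (T1) and (T2), the mean is $1+0-1$ if $z=0$, and $2^{-z}-2\cdot2^{-z-1}$ otherwise.
- For (T3) it is $[z=0](\theta_z-\theta)$, and for (T4) it is $2\theta_x-\theta_{x+1}-b_x$.
- For (T5) it is $2\cdot\frac12-1$.
- For (T6) it is $2^{-x-1}-2\cdot2^{-x-2}$, and likewise for (T7) with $y$.

We claim that $\Delta_i(A)\le0$ for every proper subset $A$ of $\{1,2,3\}$. The other players never bet, so $h_i=0$ under any deviation. An announcement then pays at most zero, and a bet $\phi$ pays $\chi_j\chi_k\phi$.

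If $A=\{j,k\}$, this has conditional mean zero by the calculation above. Any other proper subset omits $j$ or $k$. The omitted sign is independent of the labels, the other signs and $X_A$ together, so the conditional mean is again zero. This proves the claim.

For balanced levels, the numbers $R_i=\sqrt{\tau_j\tau_k/\tau_i}$ tend to infinity and satisfy $R_jR_k=\tau_i$. Each interval $(R_i/8,R_i]$ eventually contains three primes, so we can choose distinct primes $q_i$ from these intervals. For large $n$ and every $i$,

$$q_jq_k\le\tau_i,\qquad q_1q_2q_3>\frac{R_i\tau_i}{512}\ge\tau_i.$$

Every player can afford her two signals, and none can afford all three. Lemma B.2 gives a gap of $O((\min_iR_i)^{-1/2})$, which tends to zero. ∎

### B.4 No Equilibrium When $\theta\notin K$

We now allow arbitrary levels and arbitrary periods. The first step shows that equilibrium forces nearly fair bets.

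**Lemma B.3.** *Consider an $\epsilon$-NE of $\mathcal G_\theta$ at any levels, with periods $p_i$. Let $\ell_i(t)$ be player $i$'s announcement, replaced by a fixed label when she bets. Then*

$$\Pr(\ell(t)\text{ is illegal})\le3\epsilon,\qquad \mathbb E\big|\mathbb E[\phi(\ell(t))\mid t\bmod p_i]\big|\le21\epsilon\quad(\phi\in\Phi_i).$$

*Proof.* Let $\delta=\max_i\mathbb EB_i$, and let $f$ be the probability of a faulty round. Since the $h_i$ sum to zero,

$$\sum_i\mathbb Eu_i\le6\delta-3f.$$

Let $v_i$ be player $i$'s best-response payoff. Each term of $h_i$ is one of her coins times a quantity controlled by the others. She can therefore choose *constant* coins that give both terms nonnegative expectation. Together with the zero bet, this shows that $v_i\ge0$.

Choose $k$ with $\mathbb EB_k=\delta$, and name the other players so that $\tau_i\ge\tau_j$. Using period $p_j$, player $i$ can set $\sigma_{ij}(t)=\pm\sigma_{ji}(t)$ and win against $j$ whenever $k$ bets. With the zero bet and a suitable constant for her other coin, she gets $v_i\ge9\delta$. Hence

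$$9\delta\le v_1+v_2+v_3\le6\delta-3f+3\epsilon.$$

It follows that $\delta+f\le\epsilon$ and that every $v_i\le9\epsilon$. A round fails to be clean with probability at most $3\delta+f\le3\epsilon$, which proves the first bound.

Now fix any $i$ and $\phi\in\Phi_i$. Let $\zeta(t)\in\{\pm1\}$ be the sign of $\mathbb E[\phi(\ell(t))\mid t\bmod p_i]$, with $\zeta=1$ when this is zero. Player $i$ can deviate to the bet

$$\zeta(t)\,\sigma_{ij}(t)\,\sigma_{ik}(t)\,\phi,$$

where the $\sigma$'s are the coins of her original strategy. The coins she actually shows are constants chosen to make $\mathbb Eh_i\ge0$. This deviation has period $p_i$.

In every originally clean round it gives $g_i=\zeta\phi$. In every other round, $g_i\ge-2\ge\zeta\phi-4$. Therefore $\mathbb E[\zeta\phi]-12\epsilon\le v_i\le9\epsilon$, which is the second bound. ∎

The second step removes the errors. An **array** consists of labels $\ell_1(y,z)$, $\ell_2(x,z)$ and $\ell_3(x,y)$ for all integers $x,y,z\ge0$. It assigns a triple of labels to every point $(x,y,z)$. A **line in direction $i$** is obtained by varying the $i$-th coordinate and fixing the other two.

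**Lemma B.4.** *If $\inf_\tau\operatorname{gap}(\mathcal G_\theta;\tau)=0$, there is an array such that:*

1. *Every triple is legal.*
2. *Along every line, each triple of labels has a limiting frequency, which is positive if the triple occurs on that line.*
3. *Along every line in direction $i$, each $\phi\in\Phi_i$ has average zero.*

*Proof.* Take an $\epsilon$-NE and decompose its periods by Lemma B.1. Draw independent copies of the seven signals, indexed as follows:

$$X_{123},\qquad X_{23}^x,\ X_{13}^y,\ X_{12}^z,\qquad X_1^{yz},\ X_2^{xz},\ X_3^{xy}.$$

At $(x,y,z)$, evaluate the labels of Lemma B.3 on these copies. Player $i$'s four signals do not involve the $i$-th coordinate, so the result is a random array. Each of its triples has the law of $\ell(t)$ and is illegal with probability at most $3\epsilon$.

Along a line in direction $i$, player $i$'s four signals stay fixed and the other three are drawn afresh. Given her signals, the triples on the line are therefore independent, each having the conditional law of $\ell(t)$ given $t\bmod p_i$. In particular, they form an exchangeable sequence. By Lemma B.3 and a variance bound, the average $\bar\phi_N$ of $\phi\in\Phi_i$ over the first $N$ points satisfies

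$$\mathbb E|\bar\phi_N|\le21\epsilon+2/\sqrt N.$$

The space of arrays is a countable product of finite sets. As $\epsilon\to0$, some subsequence of these random arrays therefore converges in distribution. The properties above concern finitely many coordinates at a time, so they pass to the limit. In the limit, every triple is almost surely legal, every line is exchangeable, and $\mathbb E|\bar\phi_N|\le2/\sqrt N$.

De Finetti's theorem [7] says that an infinite exchangeable sequence with finitely many possible values is a mixture of i.i.d. sequences. With the strong law of large numbers, this gives property 2 almost surely on each line. Bounded convergence then gives property 3. There are countably many points and lines, so almost every array has all three properties. ∎

The last step reads a tiling from the array.

*Proof of Theorem 3.5(2).* Suppose that $\inf_\tau\operatorname{gap}(\mathcal G_\theta;\tau)=0$, and take the array of Lemma B.4. We show that $\theta\in K$. Write $\operatorname{av}$ for a limiting average along a line.

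**Columns and rows.** By (L1), $o_1(y,z)=o_2(x,z)$ for all $x,y$. Call this common value $o(z)$. By (T5), there is $z_0$ with $o(z_0)=1$. The bets (T1) and (T6) give, for all $z$ and all $x$ respectively,

$$o(z)+\operatorname{av}_xF_2(x,z)=2\operatorname{av}_xP_2(x,z),\qquad \operatorname{av}_zP_2(x,z)=2\operatorname{av}_zF_2(x,z).$$

Anything that occurs on a line has positive frequency there. So if $o(z)=1$, or if $F_2(x,z)=1$ for some $x$, then $P_2(x',z)=1$ for some $x'$. Likewise, if $P_2(x,z)=1$ for some $z$, then $F_2(x,z')=1$ for some $z'$. Starting from $z_0$ and alternating these steps, we obtain sequences with

$$P_2(x_c,z_c)=F_2(x_c,z_{c+1})=1\qquad(c\ge0).$$

The same argument with (T2) and (T7), starting from $z_0'=z_0$, gives

$$P_1(y_r,z_r')=F_1(y_r,z_{r+1}')=1\qquad(r\ge0).$$

**The tiling.** Place at $(c,r)$ the tile in $\ell_3(x_c,y_r)$. By (L3) and (L2), its east color and the west color of its right neighbor both equal $\kappa_1(y_r,z_{c+1})$. By (L4), its north color and the south color of its upper neighbor both equal $\kappa_2(x_c,z_{r+1}')$. By (L5) at $(x_0,y_0,z_0)$, the corner tile lies in $W_0$.

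Put $b_c=b(x_c,z_{c+1})$. By (L3), the tile in $\ell_3(x_c,y)$ has digit vector $b_c$ for every $y$. Lemma A.1 now gives

$$\sum_c2^{-c-1}b_c\in K.$$

**The input.** Let $\theta_c=\operatorname{av}_y\mu(y,z_c)\in[0,1]^d$. By (T3), $\theta_0=\theta$. By (L2) and (L3), for every $y$,

$$\mu^-(x_c,y)=\mu(y,z_c),\qquad\mu^+(x_c,y)=\mu(y,z_{c+1}).$$

Thus (T4) gives $2\theta_c=b_c+\theta_{c+1}$. Iterating,

$$\theta=\sum_{c<N}2^{-c-1}b_c+2^{-N}\theta_N.$$

Letting $N\to\infty$ shows that $\theta\in K$. ∎

### B.5 Convergence of the Gap

We transfer an equilibrium from one stage to another by replacing its signals with residues modulo new primes. Prime powers cause a difficulty: originally, a player cannot read a high digit of $t$ without reading the lower digits. We preserve this restriction by additive secret sharing [10].

*Proof of Theorem 3.7.* Take an $\epsilon$-NE at a stage $n\ge2$, and let $X_C,n_C$ be as in Lemma B.1. Identify the range of $X_C$ with $\mathbb Z/n_C\mathbb Z$. For nonempty $C\subseteq D\subseteq\mathcal I$, take independent uniform $Y_{C,D}\in\mathbb Z/n_C\mathbb Z$, and set

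$$X_C=\sum_{D\supseteq C}Y_{C,D},\qquad Z_D=(Y_{C,D})_{C\subseteq D}.$$

The $X_C$ keep their joint law. The $Z_D$ are independent, and player $i$'s action is a function of $Z_{\mathcal U_i}$.

For a family $\mathcal A$, let $\mathcal A^\circ$ be its largest subfamily closed under taking supersets. The signals $Z_{\mathcal A}$ determine $X_{\mathcal A^\circ}$. Every other $X_C$ has an unobserved summand, so these variables remain independent and uniform given $Z_{\mathcal A}$. For the signals $Z_D$, the quantity $\Delta_i(\mathcal A)$ therefore equals the original best gain with period $n_{\mathcal A^\circ}\le n_{\mathcal A}$. Hence

$$\Delta_i(\mathcal A)\le\epsilon\qquad\text{whenever }n_{\mathcal A}\le n^{\alpha_i}.$$

Call the set of pairs $(i,\mathcal A)$ with $n_{\mathcal A}\le n^{\alpha_i}$ the *pattern* of the profile. It contains each $(i,\mathcal U_i)$. There are distinct positive weights $\omega_C$ such that $\sum_{C\in\mathcal A}\omega_C$ is strictly below $\alpha_i$ for pairs in the pattern and strictly above it for all other pairs. To obtain them, multiply the numbers $\log_n n_C$ by a factor slightly less than $1$, and then perturb them slightly upward.

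Only finitely many patterns are possible, over all games and stages. Fix one weight vector for each. There is then an $n_0$, depending only on the exponents, such that for $n'\ge n_0$ we can choose distinct primes

$$q_C\in\big((n')^{\omega_C}/2,\ (n')^{\omega_C}\big]$$

with $q_{\mathcal A}\le(n')^{\alpha_i}$ exactly for the pairs in the pattern. Lemma B.2 gives

$$\operatorname{gap}(\mathcal G;\tau(n'))\le\epsilon+\Gamma m\|u\|(n')^{-\nu},$$

where $\Gamma$ and $\nu$ are positive rationals depending only on the exponents. Every gap is at most $2\|u\|$, so enlarging $\Gamma$ covers $n'<n_0$. Taking the infimum over $n$ and $\epsilon$ proves the stated bounds. Exhaustive search at a large stage then computes $\gamma$ to any prescribed precision.

Finally, changing every payoff by at most $\delta$ changes $\gamma$ by at most $2\delta$. For an affine family, $\gamma(\mathcal G_\theta)$ is therefore $\Lambda$-Lipschitz in the maximum norm, for some rational $\Lambda>0$. Run through all rational $\theta\in[0,1]^d$, rational $\delta>0$ and precisions. Whenever the computation certifies $\gamma(\mathcal G_\theta)>\delta$, list the open cube of radius $\delta/\Lambda$ about $\theta$. Within $[0,1]^d$, these cubes cover exactly the parameters with $\gamma>0$. The no-trade set is their complement, so it is effectively closed. ∎
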